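\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Pimix}{\Pi_{\mathrm{mix}}}
\newcommand{\Hel}{D_{\mathrm H}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator*{\argmax}{argmax}

\title{Double Oracle Efficiency in Model-Based Reinforcement Learning:\\
A Short Proof via Pessimism}
\author{Claude}
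\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret minimization in reinforcement learning usually involves frequent
re-estimation and re-planning. \citet{hu2026} showed that $O(H\log\log T)$ calls
to an offline estimation oracle and to a planning oracle suffice for regret
$\tilde O(\sqrt T)$ in tabular Markov Decision Processes (MDPs) and
$\tilde O(T^{3/4})$ in linear MDPs. Their analysis treats the two settings
separately, and in each it compares three auxiliary occupancy measures and
calibrates the estimated regret of every policy. In this paper, we derive both
guarantees from one short argument. We subtract a confidence width from every
entry of the estimated model and plan in the result. This model lies below the
true one, so only the optimal policy has to be tracked, and a single first-order
inequality bounds both its coverage and the regret of the executed policy. The
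assumptions are unchanged, no more oracle calls are made, and the factor
$H^{11/2}S^6A^6$ in the tabular regret falls to $\sqrt{H^3S^3A}$. We also give a
short proof for the unmodified algorithms with their original parameters.
\end{abstract}

\section{Introduction}
A model-based reinforcement learning (RL) agent alternates between fitting a
model to its data and planning in the fitted model. When both steps are treated
as oracles, it is natural to measure computation by the number of calls. It is
also desirable that the estimation oracle be offline, so that it needs a
guarantee only for i.i.d.\ data.

For contextual bandits, $O(\log\log T)$ offline calls are enough
\citep{simchi2022}. \citet{qian2024} extended this to tabular MDPs of horizon $H$
by learning one layer at a time. The algorithm \texttt{DOERL} of \citet{hu2026}
then made the number of planning calls independent of the state and action
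spaces, and covered linear MDPs as well. Its regret bounds, Theorems~5.6 and~8.6
of that paper, are the results we reprove.

Two difficulties account for most of the existing proof. First, an estimated
model can predict visits that never occur. \texttt{DOERL} therefore deletes
transitions outside certain trusted sets, and the analysis compares the surviving
occupancy with two others. Second, an estimated value can err in either
direction, so estimated and true regret are compared for all policies at once.
This leads to two questions:

1: \emph{Can a single argument, free of both difficulties, give the tabular and
the linear guarantee?}

2: \emph{Do the same tools shorten the analysis of the original algorithms?}

\paragraph{Our Contributions.}
We answer both questions affirmatively. Both difficulties come from
overestimation, so we replace each estimated transition probability and mean
reward by a lower confidence bound. Every predicted visit then really occurs, and
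every predicted value is really attained. Three short lemmas and one induction
give Theorem~\ref{thm:main}, whose bound is at most that of \citet{hu2026} in
every epoch, for every schedule and every estimation oracle, in both settings.
Since this simplifies the algorithm along with the proof, we also prove their two
theorems as stated, for \texttt{DOERL} itself (Theorem~\ref{thm:original}).
Neither proof assumes any lemma of \citet{hu2026}.

\paragraph{Paper Structure.}
Section~\ref{sec:setup} sets up the two models and states the bound to be proved.
Section~\ref{sec:alg} gives the pessimistic algorithm, and
Section~\ref{sec:theory} gives its guarantees. Section~\ref{sec:original} treats
the original algorithms and is not needed for the rest. Complete proofs are in
the Appendix.

\section{Related Works}
\paragraph{Oracle-based reinforcement learning}
The closest work is \citet{hu2026}. We keep their oracles, their regularized
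planning over mixtures of policies, and their practice of tuning the
regularization to the previous epoch's error. The division of epochs into
layerwise segments and the trusted occupancy measures come from
\citet{qian2024}; see \citet{zhang2022} for related multi-batch designs. The
two-sided comparison of true and estimated regret, which our main proof avoids,
goes back to \citet{agarwal2014} and \citet{simchi2022}. Our epoch schedules are
essentially those of the latter. Table~\ref{tab} compares the bounds.

\begin{table}[h]
\centering\small
\caption{Finite model classes and known $T$. Logarithmic factors in the regret,
including $\log|\cM|$, are omitted. All methods make $O(H\log\log T)$ estimation
calls. \citet{qian2024} also allow contexts.}\label{tab}
\vspace{0.3em}
\begin{tabular}{cccc}
\hline
Paper & Regret & Planning oracle calls & Model type\\ \hline
\citet{qian2024} & $\sqrt{H^7S^4A^3T}$ & $O(HS^2A\log\log T)$ & tabular\\
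\citet{hu2026} & $H^{11/2}S^6A^6\sqrt T$ & $O(H\log\log T)$ & tabular\\
\textbf{This work} & $\sqrt{H^3S^3AT}$ & $O(H\log\log T)$ & tabular\\
\citet{hu2026} & $c^5H^{11/2}d^2\,T^{3/4}$ & $O(H\log\log T)$ & linear\\
\textbf{This work} & $cH^{3/2}d^{1/4}\,T^{3/4}$ & $O(H\log\log T)$ & linear\\
\hline
\end{tabular}
\end{table}

\paragraph{Learning with log-determinant regularization}
The first-order condition in Lemma~\ref{lem:foc} is that of \citet{kiefer1960}
with a value term added. It is used in this form by \citet{foster2020} and
\citet{hu2026}, and \citet{qin2026} study more general designs of this kind.

\paragraph{Learning with pessimism}
In offline RL, it is well known that a pessimistic learner needs coverage of only
one comparator policy \citep{jin2021,rashidinejad2021,uehara2022}.
\citet{girard2025} use pessimism online, for contextual bandits. Lowering each
transition probability by a confidence width and terminating with the leftover
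probability is the ``optimistic transition'' of \citet{jin2023}, who work with
losses. What we add is the combination of these ideas with the log-determinant
objective, under which coverage of the optimal policy carries over from each
epoch to the next.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, $y_+=\max\{y,0\}$ and $\|y\|_U^2=y^\top Uy$. The
integral of $f$ against a measure $u$ is $\inner uf$. For a measure $u$ on
state-action pairs and a kernel $P$, the next-state measure is
$(uP)(s')=\inner{u}{P(s'\mid\cdot)}$. The symbol $\lesssim$ hides absolute
constants, and $\tilde O$ also hides logarithms.

\section{Tabular and Linear MDP Model Setup}\label{sec:setup}
We work in the setting of \citet{hu2026}. A model $M$ has a fixed initial state
$s^1$, transition kernels $P^h(s'\mid x)$, and reward laws with means $r^h(x)$,
where $h\in[H]$ and $x=(s,a)$. The true model $M_*=(P_*^h,r_*^h)_{h\in[H]}$
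belongs to a known class $\cM$. Rewards lie in $[0,1]$, and so does their sum
along a trajectory. This normalization also applies to estimated models and to
models assembled from their layers.

A \emph{base policy} $\pi$ is a randomized Markov policy. A \emph{meta-policy}
$p\in\Pimix$ is a finitely supported distribution over base policies, sampled once
per trajectory. Values and occupancies are defined for base policies and extended
to $\Pimix$ by averaging, so they are affine in $p$. Given $\pi$, we identify a
measure on states at layer $h$ with its extension by $\pi^h$ to state-action
pairs. Let $d_*^h(p)$ and $V(p)$ be the occupancy and value under $M_*$, let
$\pi_*$ be an optimal base policy, and put $\reg(p)=V(\pi_*)-V(p)$. The regret
$\Reg(T)$ is the sum of $\reg$ over the meta-policies used in the $T$
trajectories.

\paragraph{The Two Settings.}
In the \emph{tabular} setting there are $S$ states and $A$ actions. We put $d=SA$
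and let $\phi_h(x)\in\mathbb R^d$ be the coordinate vector of $x$. In the
\emph{linear} setting the states are countable, the actions are arbitrary, and
features $\phi_h(x)\in\mathbb R^d$ with $\|\phi_h(x)\|_2\le1$ are known. For some
$c\ge1$, every model in $\cM$ satisfies
\[
P^h(s'\mid x)=\phi_h(x)^\top\mu^{h+1}(s'),\quad
r^h(x)=\phi_h(x)^\top\theta^h,\quad
\sum_{s'}\|\mu^{h+1}(s')\|_2^{1/2}\le c,\quad \|\theta^h\|_2\le1.
\]
The \emph{entries} of layer $h$ are the function $r^h$ and, if $h<H$, the
functions $P^h(s'\mid\cdot)$. Set
\[
W=\sqrt{SA},\ \ \psi(b)=(S+2)b\ \ \text{(tabular)},\qquad
W=c^2,\ \ \psi(b)=(c+2)\sqrt b\ \ \text{(linear)}.
\]
Our main proof uses only two structural facts. Every entry equals
$\phi_h(\cdot)^\top\xi$ for some $\|\xi\|_2\le W$, and
\begin{equation}\label{eq:psi}
\min\{1,2b\}+\sum_{s'}\min\{P^h(s'\mid x),b\}\le\psi(b)\qquad\text{for all }b\ge0.
\end{equation}
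In the linear setting, \eqref{eq:psi} follows from $\min\{y,z\}\le\sqrt{yz}$ and
$P^h(s'\mid x)\le\|\mu^{h+1}(s')\|_2$.

\paragraph{Offline Estimation Oracles.}
Let $M(\pi)$ be the trajectory law of $\pi$ in $M$, and let
$\Hel^2(\PP,\QQ)=\int(\sqrt{d\PP}-\sqrt{d\QQ})^2$.
\begin{definition}\label{def:oracle}
The estimation oracle receives $n$ i.i.d.\ trajectories of a meta-policy $p$,
labeled by their base policies. It returns a model $\hat M$, which in the linear
setting belongs to $\cM$. For $\delta\in(0,1/2)$, with probability at least
$1-\delta$,
\begin{align*}
\EE_{\pi\sim p}\,\Hel^2(\hat M(\pi),M_*(\pi))&\le\cE_\cM^\delta(n)&&\text{(tabular)},\\
\max_{h\in[H]}\Big\langle d_*^h(p),\ (\hat r^h-r_*^h)^2+\sum_{s'}(\hat P^h-P_*^h)(s'\mid\cdot)^2\Big\rangle
&\le\cE_\cM^\delta(n)&&\text{(linear)}.
\end{align*}
\end{definition}

\paragraph{Policy Optimization Oracles.}
A planning call returns a maximizer over $\Pimix$ of an estimated value plus a
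log-barrier or log-determinant regularizer. As in \citet{hu2026}, the existence of
this maximizer is included in the oracle assumption.

\paragraph{The Bound to Be Proved.}
Time is divided into $N$ epochs. Epoch $m$ consists of $H$ segments of $n_m$
trajectories each, and the last epoch may be cut short. Fix $\delta\in(0,1)$. Let
$\delta_m=\delta/[4H(N+1)^2]$ if $N$ is known, and $\delta_m=\delta/[4H(m+1)^2]$
otherwise. Let $\eps_m>0$ be a deterministic upper bound on
$4\cE_\cM^{\delta_m}(n_m)$ (tabular) or on $\cE_\cM^{\delta_m}(n_m)$ (linear). Put
$a_0=1$ and
\begin{align*}
D&=SA,& a_m&=\min\{1,C_{\rm tab}\sqrt{\eps_m}\},& C_{\rm tab}&=10^4(H+1)^5S^5A^5&&\text{(tabular)},\\
D&=Hd,& a_m&=\min\{1,C_0Dv_m^{1/4}\},& C_0&=100(1+c)^4H^3&&\text{(linear)},
\end{align*}
where $v_m=e^2\eps_m+4c^4\min\{1,\eps_m\}^2$. For nonincreasing $(\eps_m)$, the
two theorems of \citet{hu2026} state that, with probability at least $1-\delta$,
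\texttt{DOERL} satisfies
\begin{equation}\label{eq:target}
\Reg(T)\le H\sum_{m=1}^Nn_m\min\{1,\,210\,DL_ma_{m-1}\},
\end{equation}
where $L_m\ge1$ is a logarithmic factor. It calls each oracle at most $NH$ times,
with $N$ further planning calls in the linear setting.

\section{Double-Oracle-Efficient Reinforcement Learning with Pessimism}\label{sec:alg}
\subsection{Algorithm Design}
Segment $h$ of epoch $m$ executes one meta-policy $p_m^h$ and estimates layer
$h$. Algorithm~\ref{alg} serves both settings. The pessimistic value
$\underline V_m$ and covariance $K_m^h$ are defined in the next subsection.

\begin{algorithm}[h]
\caption{Pessimistic \texttt{DOERL}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE segment lengths $n_m$, and parameters $\beta_m,\eta_m$ from Theorem~\ref{thm:main}.
\STATE Set $\underline V_0\equiv0$.
\FOR{epoch $m=1,\dots,N$}
\FOR{segment $h=1,\dots,H$}
\STATE Compute $p_m^h\in\argmax_{p\in\Pimix}\big\{\underline V_{m-1}(p)+\eta_m^{-1}\log\det(K_m^h(p)+\beta_mI)\big\}$.
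\STATE Collect $n_m$ independent trajectories with $p_m^h$.
\STATE Call the estimation oracle on them at confidence $\delta_m$, and keep its layer $h$, denoted $(\hat P_m^h,\hat r_m^h)$.
\STATE Form $(\underline P_m^h,\underline r_m^h)$ by \eqref{eq:lower}.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Per-Epoch Detailed Construction}
\begin{definition}\label{def:pess}
For a base policy $\pi$, let $u_m^1(\pi)$ be the unit mass at $s^1$, and let
\[
u_m^{h+1}(\pi)=u_m^h(\pi)\underline P_m^h,\qquad
K_m^h(\pi)=\inner{u_m^h(\pi)}{\phi_h\phi_h^\top},\qquad
\underline V_m(\pi)=\sum_{h=1}^H\inner{u_m^h(\pi)}{\underline r_m^h}.
\]
Here, with $U_m^h=K_m^h(p_m^h)+\beta_mI$ and
$b_m^h(x)=\sqrt{2\eps_m}\,\|\phi_h(x)\|_{(U_m^h)^{-1}}$,
\begin{equation}\label{eq:lower}
\underline P_m^h(s'\mid x)=\big(\hat P_m^h(s'\mid x)-b_m^h(x)\big)_+,\qquad
\underline r_m^h(x)=\big(\hat r_m^h(x)-b_m^h(x)\big)_+.
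\end{equation}
The \emph{coverage coefficient} of $\pi$ is
$C_m^h(\pi)=\tr\big((U_m^h)^{-1}K_m^h(\pi)\big)$.
\end{definition}
The matrix $K_m^h$ involves only layers before $h$, so it is available when
segment $h$ begins. The kernels $\underline P_m^h$ have mass at most one. They
describe an MDP in which the missing mass ends the episode. In the tabular
setting $K_m^h$ is diagonal, and the regularizer is the log-barrier
$\sum_x\log(u_m^h(x;p)+\beta_m)$.

\section{Theoretical Guarantees: Pessimistic \texttt{DOERL}}\label{sec:theory}
\subsection{Per-Epoch Theoretical Analysis}\label{sub:epoch}
Let $\cG$ be the event that every estimation call meets its guarantee. The data of
each segment are i.i.d.\ given the past, so
$\PP(\cG)\ge1-H\sum_m\delta_m\ge1-\delta$. On $\cG$, each entry $f_*$ of layer $h$
and its estimate $\hat f$ in epoch $m$ satisfy
\begin{equation}\label{eq:oracle}
\inner{d_*^h(p_m^h)}{(\hat f-f_*)^2}\le\eps_m.
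\end{equation}
This is immediate in the linear setting. In the tabular setting it is a standard
property of the Hellinger distance (Lemma~\ref{lem:hel}).

We start with the optimality condition of the planning step.
\begin{lemma}\label{lem:foc}
Let $F$ and $K$ be affine maps from $\Pimix$ to $\mathbb R$ and to the positive
semidefinite $k\times k$ matrices, and let $\eta,\beta>0$. If $p$ maximizes
$F+\eta^{-1}\log\det(K+\beta I)$, then for every $q\in\Pimix$,
\[
0\le\tr\big((K(p)+\beta I)^{-1}K(q)\big)\le k+\eta\big(F(p)-F(q)\big).
\]
\end{lemma}

Next, the pessimistic model lies below the true one. If the earlier layers
underestimate the visits to layer $h$, then the width computed from them can only
be too large, so layer $h$ is an underestimate too.
\begin{lemma}\label{lem:valid}
On $\cG$, in every epoch $m$, each entry of layer $h$ satisfies
$|\hat f-f_*|\le b_m^h$ pointwise. Moreover, $u_m^h(p)\le d_*^h(p)$ and
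$\underline V_m(p)\le V(p)$ for all $p\in\Pimix$.
\end{lemma}

Finally, the value that a policy loses to pessimism is governed by its own
coverage coefficients.
\begin{lemma}\label{lem:loss}
On $\cG$, for every $m\ge1$ and every base policy $\pi$,
\[
V(\pi)-\underline V_m(\pi)\le\sum_{h=1}^H\psi\Big(\sqrt{2\eps_mC_m^h(\pi)}\Big).
\]
\end{lemma}

\subsection{Regret Analysis}\label{sub:regret}
\begin{theorem}\label{thm:main}
In either setting, and for any segment lengths, set
\[
g_0=1,\qquad g_m=\min\big\{1,H\psi\big(2\sqrt{d\eps_m}\big)\big\},\qquad
\eta_m=\frac d{g_{m-1}},\qquad \beta_m=\frac{\eps_m}{4W^2}.
\]
Algorithm~\ref{alg} calls each oracle at most $NH$ times. With probability at
least $1-\delta$, it satisfies $\reg(p_m^h)\le2g_{m-1}$ in every segment, and
hence
\[
\Reg(T)\le H\sum_{m=1}^Nn_m\min\{1,2g_{m-1}\}.
\]
In an unfinished last epoch, $Hn_N$ may be replaced by the number of trajectories
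played.
\end{theorem}
The quantity $H\psi(2\sqrt{d\eps_m})$ equals $2H(S+2)\sqrt{SA\eps_m}$ in the
tabular setting and $\sqrt2H(c+2)(d\eps_m)^{1/4}$ in the linear setting. Thus
$g_m\le a_m$, and Theorem~\ref{thm:main} gives \eqref{eq:target} with $2$ in place
of $210DL_m$. It does not need $(\eps_m)$ to be monotone.

\paragraph{Proof Sketch of Theorem~\ref{thm:main}}
Suppose that $\underline V_{m-1}$ underestimates the value of $\pi_*$ by at most
$g_{m-1}$. Lemmas~\ref{lem:foc} and~\ref{lem:valid} give
$C_m^h(\pi_*)+\eta_m\reg(p_m^h)\le2d$. The bound on the second term is the regret
bound. The bound on the first term, inserted in Lemma~\ref{lem:loss}, gives the
hypothesis for the next epoch.

\medskip
Now let $\cM$ be finite. By Lemma~\ref{lem:finite}, we may take
$\eps_m=8\log(|\cM|/\delta_m)/n_m$ with maximum likelihood in the tabular setting,
and $\eps_m=28H\log(|\cM|/\delta_m)/n_m$ with least squares in the linear setting.
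Put $\Lambda=\log(4H|\cM|(N+1)^2/\delta)$ and
\[
\Gamma(T)=\sqrt{H^3S^3A\Lambda T}\ \ \text{(tabular)},\qquad
\Gamma(T)=cH^{3/2}(d\Lambda)^{1/4}T^{3/4}\ \ \text{(linear)}.
\]
\begin{corollary}\label{cor:known}
If $T$ is known, take $n_m=\lceil(T/H)^{1-2^{-m}}\rceil$. Then
$N=O(\log\log T)$, each oracle is called $O(H\log\log T)$ times, and
$\Reg(T)\lesssim N\,\Gamma(T)$ with probability at least $1-\delta$.
\end{corollary}
\begin{corollary}\label{cor:unknown}
If $T$ is unknown, take $n_m=2^m$. Then each oracle is called $O(H\log T)$ times,
and $\Reg(T)\lesssim\Gamma(T)$ with probability at least $1-\delta$.
\end{corollary}

\section{Theoretical Guarantees: Original \texttt{DOERL}}\label{sec:original}
We now prove \eqref{eq:target} for the algorithms of \citet{hu2026} themselves.
In this section $(\eps_m)$ is nonincreasing, and therefore so is $(a_m)$.

\subsection{Per-Epoch Theoretical Analysis}
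The original algorithms follow the loop of Algorithm~\ref{alg} with
$\eta_m=1/(100a_{m-1})$. In place of $\underline V_m$ they use the value
$\hat V_m$ of the model $(\hat P_m^h,\hat r_m^h)_{h\in[H]}$, where $\hat V_0$ is
the value of an arbitrary normalized model. Put
\[
B_m(\pi)=D+\eta_m\Big(\max_{q\in\Pimix}\hat V_{m-1}(q)-\hat V_{m-1}(\pi)\Big).
\]
In this section and Appendix~\ref{app:original}, $u_m^h$ denotes their trusted
occupancy, and $K_m^h,U_m^h,C_m^h$ are formed from it as in
Definition~\ref{def:pess}. It starts at $s^1$ and evolves as follows.
\begin{itemize}
\item \emph{Tabular.} Here $\beta_m=\min\{1,\eps_m\}$ and
$u_m^{h+1}(\pi)=u_m^h(\pi)\tilde P_m^h$. The kernel $\tilde P_m^h$ is obtained
from $\hat P_m^h$ by deleting the transitions with
\[
u_m^h(x;p_m^h)\hat P_m^h(s'\mid x)<\zeta_m^{-1}:=2e^2(H+1)^2\eps_m+10(H+1)SA\eta_m\eps_m.
\]
\item \emph{Linear.} Here $\beta_m=\min\{1,\eps_m\}^2$. The measure
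$u_m^{h+1}(\pi)$ is obtained from $u_m^h(\pi)\hat P_m^h$ by deleting the states of
mass less than $(H+1)\sqrt{v_mB_m(\pi)}$. The regularizer in segment $h$ is
$\sum_{j\le h}\log\det(K_m^j(p)+\beta_mI)$. Evaluating $B_m$ takes one extra
planning call per epoch.
\end{itemize}
The event $\cG$ and inequality \eqref{eq:oracle} are as before. A sum of
log-determinants is the log-determinant of a block-diagonal matrix, so in both
settings Lemma~\ref{lem:foc} applies with $k\le D$ and gives
\begin{equation}\label{eq:foc}
0\le C_m^h(\pi)\le D+\eta_m\big(\hat V_{m-1}(p_m^h)-\hat V_{m-1}(\pi)\big)\le B_m(\pi).
\end{equation}
One further lemma replaces Lemmas~\ref{lem:valid} and~\ref{lem:loss}.
\begin{lemma}\label{lem:original}
On $\cG$, for every $m\ge1$ and every base policy $\pi$, we have
$|\hat V_m(\pi)-V(\pi)|\le a_mB_m(\pi)/D$.
\end{lemma}

\subsection{Regret Analysis}
\begin{theorem}\label{thm:original}
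In either setting, with probability at least $1-\delta$, the original
\texttt{DOERL} satisfies $\reg(p_m^h)\le208Da_{m-1}$ in every segment, including
those of an unfinished epoch. In particular, \eqref{eq:target} holds, even without
the factor $L_m$.
\end{theorem}

\section{Discussion}
Planning in a model that lies below the truth reduces double oracle efficiency to
an induction about one policy. Once the oracle guarantee is written as
\eqref{eq:oracle}, the tabular and linear settings differ only through $W$ and
$\psi$.

Some limitations remain. The linear rate is still $T^{3/4}$, and the loss against
$\sqrt T$ comes from the square root in $\psi$. The pessimistic model need not be
linear in the features, and we count planning calls without bounding their cost.
Finally, our widths must be valid pointwise, so the argument does not directly
cover the contextual MDPs of \citet{qian2024}, where the estimation error is
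controlled only on average over contexts.

\appendix
\section{Mathematical Tools}
The following facts are standard, and versions of them appear in
\citet{foster2021} and \citet{hu2026}. We include the usual proofs.
Lemma~\ref{lem:finite} is needed only for the corollaries.

\begin{lemma}\label{lem:hel}
In the tabular setting, on $\cG$, we have
$\inner{d_*^h(p_m^h)}{\Hel^2(\hat P_m^h,P_*^h)}\le\eps_m$ for $h<H$, and likewise
for the reward laws for $h\le H$. Consequently \eqref{eq:oracle} holds.
\end{lemma}
\begin{proof}
Fix $\pi$, and let $\PP=M_*(\pi)$ and $\QQ=\hat M(\pi)$. Let $X$ be the
state-action pair at layer $h$, and let $Y$ be the next state or the reward. By
the triangle inequality and data processing,
\[
\big(\EE_{X\sim\PP}\Hel^2(\PP_{Y|X},\QQ_{Y|X})\big)^{1/2}
=\Hel(\PP_{XY},\PP_X\QQ_{Y|X})
\le\Hel(\PP_{XY},\QQ_{XY})+\Hel(\QQ_X,\PP_X)\le2\Hel(\PP,\QQ).
\]
Square and average over $\pi\sim p_m^h$. For \eqref{eq:oracle}, each entry is the
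conditional mean of a $[0,1]$-valued variable. Its error is therefore at most the
total variation distance, which is at most $\Hel$.
\end{proof}

\begin{lemma}[Simulation identity]\label{lem:sim}
Let a base policy $\pi$ have value functions $V^h$ in a model $(P^h,r^h)_h$. For
any finite measures $u^1,\dots,u^H$ on states, with $u^1$ the unit mass at $s^1$,
\[
V^1(s^1)=\sum_{h\le H}\inner{u^h}{r^h}+\sum_{h<H}\inner{u^hP^h-u^{h+1}}{V^{h+1}}.
\]
\end{lemma}
\begin{proof}
Sum the Bellman equations
$\inner{u^h}{V^h}=\inner{u^h}{r^h}+\inner{u^hP^h}{V^{h+1}}$ over $h$, with
$V^{H+1}=0$.
\end{proof}

\begin{lemma}[Finite classes]\label{lem:finite}
Maximum likelihood satisfies the tabular part of Definition~\ref{def:oracle} with
$\cE_\cM^\delta(n)=2\log(|\cM|/\delta)/n$. Least squares satisfies the linear part
with $\cE_\cM^\delta(n)=28H\log(|\cM|/\delta)/n$.
\end{lemma}
\begin{proof}
Fix $M\in\cM$ and let $\rho=\EE_{\pi\sim p}\Hel^2(M(\pi),M_*(\pi))$. By Markov's
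inequality for the square root of the likelihood ratio, $M$ is at least as likely
as $M_*$ with probability at most $(1-\rho/2)^n\le e^{-n\rho/2}$.

For least squares, the loss on a trajectory with rewards $R^h$ is
$\sum_h[\|P^h(\cdot\mid x^h)-e_{s^{h+1}}\|_2^2+(r^h(x^h)-R^h)^2]$, where $e_s$ is
the unit mass at $s$. Let $Z$ be the excess loss of $M$ over $M_*$. Its mean
$\rho$ is the sum over $h$ of the errors in Definition~\ref{def:oracle}. We have
$|Z|\le3H$, and also
$|Z|\le\sum_h(2\sqrt2\,\|P^h-P_*^h\|_2+2|r^h-r_*^h|)(x^h)$, so that
$\EE Z^2\le12H\rho$. By Bernstein's inequality, the empirical mean of $Z$ is
nonpositive with probability at most $e^{-n\rho/(28H)}$. In both cases, a union
bound over $\cM$ finishes the proof.
\end{proof}

\section{Proofs in Subsection~\ref{sub:epoch}}
We omit the epoch index $m$.

\begin{proof}[Proof of Lemma~\ref{lem:foc}]
Let $U=K(p)+\beta I$. The derivative of the objective along $(1-t)p+tq$ at $t=0$
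is nonpositive:
\[
F(q)-F(p)+\eta^{-1}\tr\big(U^{-1}(K(q)-K(p))\big)\le0.
\]
Now use $\tr(U^{-1}K(p))\le k$. The lower bound holds because $K(q)\succeq0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
Suppose that $u^h(p)\le d_*^h(p)$ for all $p$, which holds for $h=1$. For an entry
of layer $h$, write $\hat f-f_*=\phi_h^\top\Delta$ with $\|\Delta\|_2\le2W$. By
\eqref{eq:oracle},
\begin{equation}\label{eq:ellipsoid}
\|\Delta\|_{U^h}^2=\inner{u^h(p^h)}{(\hat f-f_*)^2}+\beta\|\Delta\|_2^2
\le\eps+4W^2\beta=2\eps.
\end{equation}
Cauchy--Schwarz gives $|\hat f-f_*|\le b^h$. Since $f_*\ge0$, it follows that
$(\hat f-b^h)_+\le f_*$. Thus $\underline r^h\le r_*^h$, and for $h<H$ we get
$\underline P^h\le P_*^h$ and $u^{h+1}\le d_*^{h+1}$. This completes the induction.
Summing $\inner{u^h}{\underline r^h}\le\inner{d_*^h}{r_*^h}$ over $h$ gives
$\underline V\le V$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
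Apply Lemma~\ref{lem:sim} to $M_*$ with $u^h=u^h(\pi)$:
\[
V(\pi)-\underline V(\pi)=\sum_{h\le H}\inner{u^h}{r_*^h-\underline r^h}
+\sum_{h<H}\inner{u^h(P_*^h-\underline P^h)}{V^{h+1}}.
\]
By Lemma~\ref{lem:valid}, $r_*^h-\underline r^h\le\min\{1,2b^h\}$. By the same
lemma, the measure $u^h(P_*^h-\underline P^h)$ is nonnegative and is supported on
states that $\pi$ reaches in $M_*$, where $V^{h+1}\le1$. Since $P_*^h$ and
$\hat P^h$ both have mass one,
\[
\sum_{s'}(P_*^h-\underline P^h)(s'\mid x)=\sum_{s'}(\hat P^h-\underline P^h)(s'\mid x)
=\sum_{s'}\min\{\hat P^h(s'\mid x),b^h(x)\}.
\]
By \eqref{eq:psi}, layer $h$ therefore contributes at most
$\inner{u^h}{\psi(b^h)}$. The function $t\mapsto\psi(\sqrt t)$ is concave and
vanishes at $0$, the mass of $u^h$ is at most one, and
$\inner{u^h}{(b^h)^2}=2\eps C^h(\pi)$. Jensen's inequality gives the claim.
\end{proof}

\section{Proofs in Subsection~\ref{sub:regret}}
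\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on $\cG$. We show by induction that $V(\pi_*)-\underline V_m(\pi_*)\le g_m$
after each completed epoch. This is clear for $m=0$. Assume it for $m-1$.
Lemma~\ref{lem:foc} with $q=\pi_*$, together with
$\underline V_{m-1}(p_m^h)\le V(p_m^h)$, gives
\[
C_m^h(\pi_*)+\eta_m\reg(p_m^h)
\le d+\eta_m\big(V(\pi_*)-\underline V_{m-1}(\pi_*)\big)\le d+\eta_mg_{m-1}=2d.
\]
Both terms on the left are nonnegative. Hence $\reg(p_m^h)\le2d/\eta_m=2g_{m-1}$
and $C_m^h(\pi_*)\le2d$. By Lemma~\ref{lem:loss}, the latter gives
$V(\pi_*)-\underline V_m(\pi_*)\le H\psi(2\sqrt{d\eps_m})$. This difference is also
at most one, which closes the induction. Finally, sum
$\reg(p_m^h)\le\min\{1,2g_{m-1}\}$ over the trajectories played. Each segment
calls each oracle at most once.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:known} and~\ref{cor:unknown}]
Let $\bar T=T/H$. If $\bar T<4$, then $\Reg(T)\le T\lesssim\Gamma(T)$, so assume
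$\bar T\ge4$. Put $n_0=1$. Take $\lambda=1/2$ and $G=HS\sqrt{SA\Lambda}$ in the
tabular setting, and $\lambda=1/4$ and $G=cH(Hd\Lambda)^{1/4}$ in the linear
setting. Then $g_m\lesssim Gn_m^{-\lambda}$ for $0\le m\le N$, so
\[
\Reg(T)\lesssim HG\sum_{m=1}^Nn_mn_{m-1}^{-\lambda},
\qquad\text{while}\qquad HG\,\bar T^{1-\lambda}=\Gamma(T).
\]
For known $T$, we have $n_m\lesssim\sqrt{\bar Tn_{m-1}}$ and
$n_{m-1}\lesssim\bar T$, so each summand is $\lesssim\bar T^{1-\lambda}$. Also
$n_m\ge\bar T/2$ once $2^m\ge\log_2\bar T$, so
$N\le\lceil\log_2\log_2\bar T\rceil+1$. For unknown $T$, we have $2^N-2<\bar T$,
and the sum is geometric with total $\lesssim\bar T^{1-\lambda}$.
\end{proof}

\section{Proofs in Section~\ref{sec:original}}\label{app:original}
The two inductions over $h$ in the next proof follow \citet{hu2026}, except that
we compare directly with the true occupancy.

\begin{proof}[Proof of Lemma~\ref{lem:original}]
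Write $B=B_m(\pi)\ge D$ and $u^h=u_m^h(\pi)$, and omit the index $m$ where
possible. The claim is trivial if $a_m=1$, so assume $a_m<1$. Apply
Lemma~\ref{lem:sim} to the estimated and the true model with the same $u^h$, and
subtract. All value functions lie in $[0,H]$, so
\begin{equation}\label{eq:three}
|\hat V_m(\pi)-V(\pi)|\le\sum_{h\le H}|\inner{u^h}{\hat r^h-r_*^h}|
+H\sum_{h<H}\Big(\|u^h(\hat P^h-P_*^h)\|_1+\|u^h\hat P^h-u^{h+1}\|_1\Big).
\end{equation}
We bound the reward error, the transition error and the deleted mass of each
layer.

\emph{Tabular setting.} Since $C_{\rm tab}\sqrt\eps=a_m\le a_{m-1}\le1$, both
$\eps$ and $\eta\eps$ are at most $\sqrt\eps/C_{\rm tab}$. Hence $\beta=\eps$ and
$\zeta^{-1}+\beta\le\sqrt\eps$.

We claim that $u^h\le(1+1/H)^{2(h-1)}d_*^h$ for all policies. This holds at $h=1$.
Assume it at $h$, and let $w=u^h(p^h)\le e^2d_*^h(p^h)$. By Lemma~\ref{lem:hel},
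$w(x)\Hel^2\le e^2\eps$ for the transition and reward laws at every $x$. A
retained transition has $w\hat P^h\ge e^2(H+1)^2\eps$, so it satisfies
\[
\Big(\sqrt{\hat P^h}-\sqrt{P_*^h}\Big)^2\le\frac{\hat P^h}{(H+1)^2},
\qquad\text{and hence}\qquad\hat P^h\le(1+1/H)^2P_*^h.
\]
This proves the claim at $h+1$.

Let $z\le1$ be the total variation error of the transition or reward law at $x$.
Then $z^2(w(x)+\beta)\le(e^2+1)\eps\le9\eps$. Similarly, a deleted transition has
$\hat P^h(s'\mid x)(w(x)+\beta)\le\zeta^{-1}+\beta\le\sqrt\eps$. Inequality
\eqref{eq:foc} reads $\inner{u^h}{1/(w+\beta)}\le B$. With Cauchy--Schwarz, the
three terms are thus at most $3\sqrt{\eps B}$, $6\sqrt{\eps B}$ and
$S\sqrt\eps B$. So \eqref{eq:three} is at most $10H^2S\sqrt\eps B\le a_mB/D$.

\emph{Linear setting.} We claim that $u^h\le(1+1/H)^{h-1}d_*^h$ for all policies.
This holds at $h=1$. Assume it at $h$, and put $\gamma=\sqrt{vB}$. As in
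\eqref{eq:ellipsoid}, each entry has $\|\Delta\|_{U^h}^2\le e\eps+4c^4\beta\le v$.
Cauchy--Schwarz and \eqref{eq:foc} give $\inner{u^h}{|\hat f-f_*|}\le\gamma$. Hence
$y=u^h\hat P^h$ and $z=u^hP_*^h$ differ by at most $\gamma$ at every state. A
retained state has $y\ge(H+1)\gamma$, so $y\le(1+1/H)z$ there. This proves the
claim at $h+1$.

Since $y(s')\le\|\hat\mu^{h+1}(s')\|_2$, we have
$\sum_{s'}\min\{y(s'),t\}\le c\sqrt t$ for all $t\ge0$. The deleted mass is
therefore at most $c\sqrt{(H+1)\gamma}$. As $y$ and $z$ have equal mass, the
transition error is $2\sum(y-z)_+\le2\sum\min\{y,\gamma\}\le2c\sqrt\gamma$. The
reward error is at most $\min\{1,\gamma\}\le\sqrt\gamma$. So \eqref{eq:three} is at
most $5cH^3(vB)^{1/4}\le C_0v^{1/4}B=a_mB/D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:original}]
Work on $\cG$. We show by induction that
$|\hat V_m(q)-V(q)|\le2a_m+\frac12\reg(q)$ for all $q\in\Pimix$. This is clear for
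$m=0$. If it holds for $m-1$, then for all $q$ and $\pi$,
\begin{equation}\label{eq:gap}
\hat V_{m-1}(q)-\hat V_{m-1}(\pi)\le4a_{m-1}+\tfrac32\reg(\pi)-\tfrac12\reg(q).
\end{equation}
Using $a_m\le a_{m-1}$, we obtain
\[
\frac{a_mB_m(\pi)}D\le a_m+\frac{a_m}{100a_{m-1}}\Big(4a_{m-1}+\tfrac32\reg(\pi)\Big)
\le2a_m+\tfrac12\reg(\pi).
\]
Lemma~\ref{lem:original} and averaging over $\pi\sim q$ close the induction.
Finally, insert \eqref{eq:gap} with $q=p_m^h$ and $\pi=\pi_*$ into \eqref{eq:foc}.
This gives $0\le D+\eta_m(4a_{m-1}-\frac12\reg(p_m^h))$, that is,
$\reg(p_m^h)\le(200D+8)a_{m-1}\le208Da_{m-1}$. Since also $\reg(p_m^h)\le1$,
summing over the trajectories played yields \eqref{eq:target}.
\end{proof}

\end{document}
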